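# On Transportation Problems With Market Choice That Stay Integral Under a Cardinality Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damcı-Kurt, Dey and Küçükyavuz showed that a cardinality constraint creates no fractional vertex in the polytope of the transportation problem with market choice if all demands are at most two, and that one demand of three can spoil this. For unit supplies and arbitrary demands, we show that the only obstruction is a subdivided form of their counterexample, which can be detected in polynomial time. We then prove that integrality by itself implies tractability: the unit-supply instances that stay integral under every cardinality constraint can be solved in polynomial time. This generalizes both the case of demands at most two and Minty's theorem on weighted stable sets in claw-free graphs.

## 1 Introduction and Main Results

### 1.1 Transportation Problem with Market Choice

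An instance of the transportation problem with market choice (TPMC) [8] is given by a bipartite graph $G(V_1\cup V_2,E)$. Supplier $i\in V_1$ has a positive integer supply $s_i$, and market $j\in V_2$ has a positive integer demand $d_j$. Each market is either served in full or rejected at cost $r_j$. With unit shipping costs $w_{ij}$, the problem is to minimize $w^\top x+r^\top z$ over

$$X=\Big\{(x,z)\in\mathbb R_+^{E}\times\{0,1\}^{V_2}\ :\ \sum_i x_{ij}=d_j(1-z_j)\ \ \forall j,\quad \sum_j x_{ij}\le s_i\ \ \forall i\Big\}.$$

Adding the constraint $\sum_j z_j\le k$ gives the cardinality-constrained problem, CCTPMC. We call an instance *cardinality-integral* if, for every integer $k$,

$$\operatorname{conv}\Big(X\cap\Big\{\sum_j z_j\le k\Big\}\Big)=\operatorname{conv}(X)\cap\Big\{\sum_j z_j\le k\Big\}.$$

TPMC is strongly NP-hard [8]. Instances with all $d_j\le2$, called *simple*, are polynomially solvable [8] and cardinality-integral [9]. These two facts have separate proofs. Example 2 of [9] shows that the second can fail when a single market has demand three.

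### 1.2 TPMC with Unit Supplies and the Stable Set Polytope

Both the proof and the counterexample in [9] work with *unit supplies*, that is, $s_i=1$ for all $i$. Every instance can be brought to this form by splitting suppliers (see Appendix A). Unless stated otherwise, supplies are unit from now on. We write $N_j$ for the set of suppliers adjacent to market $j$. We assume $d_j\le|N_j|$, since any other market can be deleted.

**Observation 1 (Unit-supply TPMC generalizes stable sets).** Let $G_0$ be a graph without isolated vertices. Take its edges as suppliers and its vertices as markets, join them by incidence, and let $d_j$ be the degree of $j$. Then $\operatorname{conv}(X)$ is affinely isomorphic to the stable set polytope of $G_0$.

The same two properties meet in this special case. By a theorem of Calvillo [3], the instance is cardinality-integral exactly when $G_0$ has no induced $K_{1,3}$. For such graphs, a maximum weight stable set can be found in polynomial time by the algorithm of Minty [13], as corrected in [14].

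This suggests two questions. Which instances with arbitrary demands are cardinality-integral? And is cardinality-integrality alone enough to make TPMC polynomially solvable?

### 1.3 Claw-Free TPMC: Main Results

**Definition 1 (Claw).** A *claw* consists of

- a market $j$ with $d_j\ge3$, its *center*, and three further distinct markets $a_1,a_2,a_3$, its *leaves*;
- for $\ell=1,2,3$, a path $P_\ell$ in $G$ from $j$ to $a_\ell$ and a set $B_\ell\subseteq N_{a_\ell}$ of size $d_{a_\ell}-1$.

We require that no supplier belongs to two of $P_1,P_2,P_3,B_1,B_2,B_3$. We also require that every inner market of a path has demand two, is not a leaf, and lies on at most two of the paths. The *length* of the claw is the number of suppliers on its paths.

Example 2 of [9] is a claw of length three.

**Theorem 1.** *A unit-supply instance is cardinality-integral if and only if it has no claw. This can be tested in polynomial time.*

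**Theorem 2.** *On claw-free unit-supply instances, TPMC can be solved in polynomial time for arbitrary rational $w$ and $r$.*

The proofs are in Sections 2 and 3. The algorithms are deterministic, and the degrees of their running times do not depend on the demands. The degree in Theorem 2 is very large, and we have not tried to reduce it.

By the equivalence of optimization and separation [11], Theorem 2 lets us find an optimal vertex of $\operatorname{conv}(X)\cap\{\sum_j z_j\le k\}$. Together with Theorem 1, this answers the second question.

**Corollary 1.** *TPMC and CCTPMC are polynomially solvable on the class of cardinality-integral unit-supply instances.*

Both known cases follow.

1. A simple instance has no center, so it is claw-free. This recovers the results of [8, 9] quoted above, for arbitrary supplies (Appendix A).
2. In Observation 1, a market of demand two has only two suppliers. Hence a shortest claw has no inner market (Claim 3 below), and it is an induced $K_{1,3}$ of $G_0$. This recovers the theorems of Calvillo and Minty.

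The class contains instances of neither kind.

**Example 1.** Arrange the markets on a long circle, and let each supplier be adjacent to two consecutive markets. A path of a claw must end at the first leaf it meets, clockwise or counterclockwise from the center. So the instance is claw-free, whatever the demands. Suppose that consecutive markets share $q\ge2$ suppliers and all demands equal $q+1$. By Hall's theorem, a set of markets can be served exactly when it contains no $q+1$ consecutive markets. These sets are not the stable sets of any graph on $V_2$.

The assumption on the supplies cannot be removed from Corollary 1 unless P = NP.

**Example 2.** Given positive integers $c_1,\dots,c_n,b,q$, choose $M>b+\sum_j c_j$. Take one supplier of supply $qM+b$, adjacent to markets with $d_j=r_j=M+c_j$, and let $w=0$. Every set of at most $q-1$ markets can be served, and no set of $q+1$ markets can.

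Let $S,S'$ be servable sets with $|S|\le|S'|-2$, and take $j\in S'\setminus S$. Then $S\cup\{j\}$ and $S'\setminus\{j\}$ are servable, so $S$ and $S'$ are not adjacent vertices of $\operatorname{conv}(X)$. By Proposition 1 below, the instance is cardinality-integral. However, an optimal solution exhausts the supply exactly when some $q$ of the $c_j$ sum to $b$, and this is NP-hard to decide.

This example uses binary encoding. We do not know whether Corollary 1 holds for arbitrary supplies written in unary.

## 2 Proof of Theorem 1

We use the edge property of [9] in the following geometric form.

**Definition 2 (Edge Property).** An instance has the *edge property* if $\sum_j z_j$ differs by at most one between any two adjacent vertices of $\operatorname{conv}(X)$.

**Proposition 1** (cf. [3, 9])**.** *An instance with arbitrary supplies is cardinality-integral if and only if it has the edge property.*

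*Proof.* The new vertices of $\operatorname{conv}(X)\cap\{\sum_j z_j\le k\}$ are the points where the hyperplane $\sum_j z_j=k$ crosses the interior of an edge. At such a point $z$ is fractional. Such a point exists for some integer $k$ exactly when the edge property fails. ∎

A *plan* $A$ is a family of pairwise disjoint sets $A(j)\subseteq N_j$, each either empty or of size $d_j$. It *serves* the markets with $A(j)\ne\emptyset$, and $j$ is the *owner* of the suppliers in $A(j)$. Transportation polytopes are integral, so the vertices of $\operatorname{conv}(X)$ are exactly the plans.

**Observation 2.** Let $d_j\ge3$. If three markets other than $j$ own suppliers of $N_j$ in some plan, then there is a claw of length three with center $j$.

Given plans $A$ and $B$, define a digraph $\mathcal D(A,B)$ on $V_2$. For $m\ne m'$, each supplier in $A(m)\cap B(m')$ is an arc from $m$ to $m'$. A *fan* consists of two plans $A,B$ and three arc-disjoint directed paths in $\mathcal D(A,B)$. The paths must lead from one market to three further distinct markets, none of which is an inner vertex of any of the paths. The length of the fan is the number of arcs on its paths.

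**Claim 1.** *If there is no fan, then the edge property holds.*

*Proof.* Let $A,B$ be adjacent vertices. Add to $\mathcal D(A,B)$ a vertex $o$ that owns the idle suppliers, so that every supplier whose owner changes is an arc. Let $Q$ be the set of markets served by both plans, and $F$ the set served by exactly one.

At each market of $Q$, pair the incoming arcs with the outgoing arcs. This partitions the arcs into closed trails within $Q$ and trails with ends in $F\cup\{o\}$ and interior in $Q$. Group the trails into *blocks*, the classes of the equivalence relation generated by sharing an end in $F$.

Exchanging the $A$-owner and the $B$-owner of every supplier in one block gives two plans with the same midpoint as $A$ and $B$. Since $A$ and $B$ are adjacent, there is only one block. Hence the bipartite graph on $F$, whose edges are the trails with both ends in $F$, is connected.

A vertex with three distinct neighbours in this graph would give a fan, after interchanging $A$ and $B$ if necessary. So the graph, with parallel edges merged, is a path or a cycle. Its two sides therefore differ in size by at most one. ∎

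**Claim 2.** *If there is a fan, then there is a claw.*

*Proof.* Choose a shortest fan over all pairs of plans. Let its plans be $A,B$, its paths $P_1,P_2,P_3$, and their ends $a_1,a_2,a_3$.

Every inner market lies on exactly two paths. If it lay on one, we could end that path there, and if it lay on three, we could start all paths there. The union of the paths is acyclic, since otherwise we could delete a directed cycle and decompose the remaining flow into paths.

Suppose that an inner market $m$, lying on $P_1$ and $P_2$, has $d_m\ge3$. We may exchange the parts of $P_1$ and $P_2$ after $m$ whenever convenient. Let $i$ be the arc of $P_1$ entering $m$, and let $p$ be its tail. After $m$, the two paths visit the same markets $n_1,\dots,n_u$, where $u\ge0$. They then go to distinct markets $b_1$ and $b_2$, respectively. Put $U=\{n_1,\dots,n_u,b_1,b_2\}$.

In a topological order of the union, $p$ precedes $m$ and $m$ precedes $U$. So $p\notin U$, and no arc from $p$ to $U$ lies on $P_1$ or $P_2$. An arc from $p$ to $U$ on none of the paths would let us shorten $P_1$. Hence $\mathcal D(A,B)$ has at most one arc $e$ from $p$ to $U$, and it lies on $P_3$.

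Suppose that $e$ exists. No $n_t$ lies on $P_3$, so we may assume that $e$ enters $b_1$. Then $b_1$ is an inner market of $P_1$ and $P_3$. Its two outgoing path arcs do not both enter $b_2$, because $b_2$ lies on $P_2$. Let $f$ be one that does not. By acyclicity, the head of $f$ is not in $U$.

Define $B'(p)=A(p)$ and $B'(n)=B(n)$ for $n\in U$, except that $f$ replaces $e$ in $B'(b_1)$ if $e$ exists. These sets are disjoint, so they form a plan.

Define $A'(n_t)=A(n_t)$ for $1\le t\le u$. Obtain $A'(m)$ from $A(m)$ by inserting $i$ in place of a supplier that is not a path arc, which is possible because $d_m\ge3$. Since $i\in A(p)$, these sets also form a plan.

Now $\mathcal D(A',B')$ contains the subpaths from $m$ to $b_1$ and $b_2$, and the arc $i$ from $m$ to $p$. This is a fan of length $2u+3$. The original fan has length at least $2u+5$, a contradiction.

Thus every inner market has demand two. The starting market has three outgoing arcs, so its demand is at least three. Read the paths as paths of $G$, and let $B_\ell$ be $B(a_\ell)$ without the last arc of $P_\ell$. This is a claw. ∎

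**Claim 3.** *A shortest claw, with center $j$, has the following properties.*

1. *Every inner market lies on exactly two paths.*
2. *Only the first supplier of each path belongs to $N_j$.*
3. *If $a$ is a leaf with $d_a\ge3$, then $N_a$ contains at most five suppliers of each path.*

*Proof.* If an inner market $m$ lies only on $P_\ell$, we can end $P_\ell$ at $m$ and let $B_\ell$ consist of the supplier following $m$. If a later supplier of a path is in $N_j$, we can go to it directly from $j$. Both changes shorten the claw.

For the third property, write the path as $j,i_1,m_1,i_2,m_2,\dots$. If $N_a$ contains six of its suppliers, then it contains three suppliers $i_t$ with pairwise nonconsecutive indices, none of them the last. Serve the three markets $m_t$ by the sets $\{i_t,i_{t+1}\}$. Observation 2 then gives a shorter claw with center $a$. ∎

**Claim 4.** *If there is a claw, then the edge property fails.*

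*Proof.* Take a shortest claw, and let $Q$ be its set of inner markets. For $m\in Q$, let $A(m)$ consist of the two suppliers following $m$ on the paths, and $B(m)$ of the two preceding it. Let $A(j)$ be a $d_j$-subset of $N_j$ containing the first supplier of each path. Let $B(a_\ell)$ be $B_\ell$ together with the last supplier of $P_\ell$. All other sets are empty. By Claim 3, $A$ and $B$ are plans, and both use all $2|Q|+3$ path suppliers.

Consider the plans $C$ that serve $Q$, use every path supplier, and satisfy $C(m)\subseteq A(m)\cup B(m)$ for all $m$. They are the vertices of a face containing $A$ and $B$.

In such a plan, $Q$ uses exactly $2|Q|$ path suppliers. The center uses three if it is served, and each served leaf uses one. So $C$ serves either the center and no leaf, or all three leaves and not the center. Both cases occur, and the graph of the face is connected. Hence some edge changes $\sum_j z_j$ by two. ∎

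**Claim 5.** *The existence of a claw can be decided in polynomial time.*

*Proof.* Enumerate the center, the leaves, disjoint sets $B_\ell$ for the leaves of demand at most two, and a set $Y$ of at most $45$ suppliers. Let $W$ be the union of the sets $N_a\setminus Y$ over the leaves $a$ with $d_a\ge3$. Delete the suppliers of the enumerated sets $B_\ell$.

Search for the remaining sets $B_\ell$ inside $W$ by bipartite matching. Search for the three paths outside $W$ by a maximum flow computation. In this computation the leaves are unit sinks, suppliers have capacity one, and the other markets of demand two have capacity two. No other market may be traversed.

If both searches succeed, we have a claw. Conversely, given a shortest claw, let $Y$ be the set of its path suppliers adjacent to a leaf of demand at least three. Then $|Y|\le45$ by Claim 3, and both searches succeed. ∎

Proposition 1 and Claims 1, 2, 4 and 5 prove Theorem 1.

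## 3 Proof of Theorem 2

We encode the instance as a stable set problem in a conflict graph $\Gamma$. For graphs that exclude a fixed subdivision of $K_{1,3}$ as an induced subgraph, this problem is solvable in quasi-polynomial time [10], and in polynomial time if an induced biclique is also excluded [5]. These theorems do not apply to $\Gamma$. In Example 1, let consecutive markets share two suppliers, and give one market demand four and all others demand two. Then $\Gamma$ contains induced subdivisions of $K_{1,3}$ with arbitrarily long legs.

We show instead that $\Gamma$ has no such subdivision whose legs end in separate markets, and we adapt the methods developed for those graph classes to this weaker condition.

- The decomposition in Claim 9 follows the Gyárfás path argument of Bourneuf, Masaříková, Nadara and Pilipczuk [2], which refines [12].
- The matching step in Claim 10 is from [4].
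- The recursion follows [1, 5]. Balancing it on a largest stable subset of the boundary is as in [5, 7]. Here we count only stable sets that come from plans, which requires Claim 7.

Fix a claw-free instance. Scale the costs to integers and add $2^{-t}$ to the cost of the $t$-th edge. Distinct edge sets now have distinct costs, and an optimal plan is also optimal for the original costs.

**Claim 6.** *For each $j$ with $d_j\ne2$, we can compute in polynomial time a family $\mathcal T_j$ of $d_j$-subsets of $N_j$ such that $A(j)\in\mathcal T_j$ for every optimal plan $A$ serving $j$.*

*Proof.* For $d_j=1$, take all singletons. For $d_j\ge3$, enumerate the sets of at most two other markets, with a number $n_a\le|N_j|$ for each chosen market $a$. Find the cheapest assignment of suppliers of $N_j$ that gives $d_j$ suppliers to $j$ and $n_a$ to each $a$. If there is one, it is unique, and we put the set received by $j$ into $\mathcal T_j$.

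By Observation 2, the restriction of an optimal plan to $N_j$ is feasible for one of these assignment problems. It is the cheapest solution, since otherwise the plan could be improved. ∎

Introduce a symbol $m^*$ for each market with $d_m\ne2$, and two symbols $m^1,m^2$, called *slots*, for each market with $d_m=2$. The vertices of $\Gamma$ *belonging to* market $m$ are the following sets.

| Demand | Vertex | Weight $\omega$ |
|---|---|---|
| $d_m\ne2$ | $T\cup\{m^*\}$, for $T\in\mathcal T_m$ | $r_m-\sum_{i\in T}w_{im}$ |
| $d_m=2$ | $\{m^s,i\}$, for $s\in\{1,2\}$ and $i\in N_m$ | $M+r_m/2-w_{im}$ |
| $d_m=2$ | $\rho_m=\{m^1,m^2\}$ | $2M$ |

Here $M=1+\sum|w_{ij}|+\sum|r_j|$. Two vertices are adjacent if they intersect.

A stable set is *full* if it covers every slot. A full stable set represents a plan, and its weight is a constant minus the cost of that plan. By Claim 6, every optimal plan is represented. The set of all $\rho_m$ is full, and it is heavier than every stable set that is not full. So it suffices to find a stable set at least as heavy as every full one.

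For $W\subseteq V(\Gamma)$, let $N[W]$ be its closed neighbourhood, and put $\partial W=N[W]\setminus W$. Let $N^+[W]$ consist of $N[W]$ and all vertices belonging to the same market as some vertex of $W$. Define

$$\mu(W)=\max\{|J\cap W| : J\text{ is a full stable set}\}.$$

This function is monotone and subadditive. Moreover,

$$\mu(N^+[v])\le5\qquad\text{for every vertex }v. \tag{1}$$

Indeed, if $v$ has two elements, then three cliques cover $N^+[v]$. Otherwise $v$ belongs to a market $j$ with $d_j\ge3$. By Observation 2, a full stable set meets $N^+[v]$ in at most one vertex of $j$ and at most two vertices of each of two other markets.

**Claim 7.** *Let $W,D\subseteq V(\Gamma)$, and let $J$ be a full stable set with $|J\cap W|=\mu(W)$. Then*

$$\mu(W\cap D)\le|J\cap W\cap D|+4\mu(\partial D).$$

*Proof.* Let $J'$ be a full stable set attaining $\mu(W\cap D)$. The set $U=(J'\cap D)\cup(J\setminus N[D])$ is stable.

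Suppose that $U$ covers exactly one slot of a market $m$, by a vertex $v$ taken from $J'$ or from $J$. Let $v'$ be the vertex of the same full set that covers the other slot. Since $v'\notin U$, the path $v,\rho_m,v'$ meets $\partial D$. So $m$ has a vertex in $\partial D$ that lies in $J$, in $J'$, or in the full set of all $\rho$-vertices. There are at most $3\mu(\partial D)$ such markets.

Delete their vertices from $U$, and add $\rho_m$ whenever both slots of $m$ are uncovered. The result is full, so

$$\mu(W)\ge\mu(W\cap D)+\big(\mu(W)-|J\cap W\cap D|-\mu(\partial D)\big)-3\mu(\partial D).\qquad∎$$

The *legs* of a subdivided $K_{1,3}$ are the three paths left after deleting its central vertex. We direct them away from that vertex.

**Claim 8.** *$\Gamma$ has no induced subdivided $K_{1,3}$ in which every leg has at least four vertices and the markets of its last three vertices occur on no other leg.*

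*Proof.* Suppose there is one. Its nonadjacent vertices are disjoint sets. The central vertex meets three disjoint sets, so it belongs to a market $j$ with $d_j\ge3$. A vertex of $j$ can occur on a leg only as its first vertex, in which case we delete it. Each leg now avoids $j$ and has at least three vertices. It is entered from the preceding vertex through a supplier of $N_j$.

Let $a_\ell$ be the first market on leg $\ell$ that occurs on no other leg. Every earlier market $m$ has vertices on two legs. Hence $d_m=2$, each of these two legs uses one slot of $m$, and the third leg avoids $m$. A leg entering $m$ through a supplier $i$ must therefore contain consecutive vertices $\{m^s,i\}$ and $\{m^s,h\}$, and then leave through $h$. Thus the initial part of leg $\ell$ describes a path $P_\ell$ in $G$ from $j$ to $a_\ell$.

Let $v$ be the first vertex of $a_\ell$ on the leg. It contains the last supplier $i$ of $P_\ell$, and at least two vertices follow it. If $d_{a_\ell}\ne2$, let $B_\ell$ consist of the other suppliers in $v$. Otherwise $v=\{a_\ell^s,i\}$ is followed either by some $\{a_\ell^s,h\}$, or by $\rho_{a_\ell}$ and some $\{a_\ell^{3-s},h\}$. In this case let $B_\ell=\{h\}$.

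Since the subgraph is induced, no supplier is used twice. We have constructed a claw, a contradiction. ∎

**Definition 3** ([6]; we follow [2, Section 2])**.** An *extended strip decomposition* $(H,\eta)$ of a graph $\Gamma'$ consists of a simple graph $H$ and a partition of $V(\Gamma')$ into possibly empty sets $\eta(o)$. There is one set for each vertex, edge and triangle $o$ of $H$. Each edge $\alpha\beta$ also has two subsets $\eta(\alpha\beta,\alpha),\eta(\alpha\beta,\beta)\subseteq\eta(\alpha\beta)$. Two conditions are required.

1. For distinct edges $\alpha\beta$ and $\alpha\gamma$, all edges between $\eta(\alpha\beta,\alpha)$ and $\eta(\alpha\gamma,\alpha)$ are present.
2. Every other edge between different parts joins some $\eta(\alpha)$ to $\eta(\alpha\beta,\alpha)$, or some $\eta(\alpha\beta\gamma)$ to $\eta(\alpha\beta,\alpha)\cap\eta(\alpha\beta,\beta)$.

The decomposition is *rigid* if all sets $\eta(\alpha\beta,\alpha)$ are nonempty, and so is $\eta(\alpha)$ for every isolated $\alpha$. It is a decomposition *of $(\Gamma',Z)$* if $H$ has exactly $|Z|$ vertices of degree one and each $v\in Z$ satisfies $\{v\}=\eta(\alpha\beta,\alpha)$ for some $\alpha$ of degree one.

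**Proposition 2** (Three-in-a-tree theorem, Chudnovsky and Seymour [6]; see also [2, Theorem 5])**.** *Let $Z$ be a set of three vertices of a connected graph $\Gamma'$. Exactly one of the following exists, and it can be found in polynomial time: an induced tree containing $Z$, or a rigid extended strip decomposition of $(\Gamma',Z)$.*

For a decomposition of $\Gamma-R$, put $\pi(\alpha)=\bigcup_\beta\eta(\alpha\beta,\alpha)$ and $\Pi=\bigcup_\alpha\pi(\alpha)$. We call the components of $\Gamma-R-\Pi$ *cells*. The *trivial* decomposition has a one-vertex graph $H$, so its cells are the components of $\Gamma-R$.

In a decomposition given by Proposition 2, each $\pi(\alpha)$ has at most one vertex or lies in the union of two neighbourhoods. By (1),

$$\mu(\pi(\alpha))\le10\qquad\text{for all }\alpha. \tag{2}$$

Every cell $D$ lies in one part $\eta(o)$, and $\partial D$ is covered by $R$ and at most three sets $\pi(\alpha)$. So (2) implies

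$$\mu(\partial D)\le\mu(R)+30. \tag{3}$$

**Claim 9.** *Given $I\subseteq V(\Gamma)$, we can compute in polynomial time a set $R$ with $\mu(R)\le570$ and a decomposition of $\Gamma-R$ satisfying (2), such that every cell contains at most $|I|/2$ vertices of $I$.*

*Proof.* Call a set *heavy* if it contains more than half of $I$. Any two heavy sets intersect.

*Step 1: an induced path.* We choose vertices $q_1,q_2,\dots$. Let $K_t$ be the heavy component of $\Gamma-N^+[\{q_1,\dots,q_t\}]$, and stop at the first $t=L$ for which there is none.

Choose $q_1\in K_0$. If $K_t$ exists for some $t\ge1$, it is a proper subset of $K_{t-1}$, and we choose $q_{t+1}\in K_{t-1}\cap\partial K_t$. This vertex lies in $N^+[q_t]$. If it is not adjacent to $q_t$, then $q_t=\{m^s,i\}$ and $q_{t+1}=\{m^{3-s},h\}$. In that case replace $q_{t+1}$ by $\{m^s,h\}$, which has the same set $N^+$ and the same neighbours in $K_t$.

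We obtain an induced path $q_1,\dots,q_L$ whose nonconsecutive vertices belong to different markets. If $L\le14$, take $R=N^+[\{q_1,\dots,q_L\}]$ and the trivial decomposition. Assume from now on that $L\ge15$.

*Step 2: a decomposition.* Put $p=L-6$ and

$$Q_1=\{q_1,\dots,q_p\},\qquad Q_2=\{q_{p+2},\dots,q_L\},\qquad Z=\{q_1,q_p,q_{p+2}\}.$$

Let $O$ consist of the first four and last four vertices of $Q_1$ and the first four of $Q_2$. Put $R_0=N^+[O]\setminus(Q_1\cup Q_2)$, so that $\mu(R_0)\le60$. The set $Q_2\cup K_{L-1}$ is connected and avoids both $R_0$ and $N[Q_1]$.

In $\Gamma-R_0$, a vertex of $O$ is adjacent to, or shares its market with, only its neighbours along $Q_1$ or $Q_2$. A minimal induced tree containing $Z$ would therefore be a subdivided $K_{1,3}$ of the kind excluded by Claim 8.

If $Z$ lies in one component of $\Gamma-R_0$, decompose that component by Proposition 2, and put all other components in the part of a new isolated vertex of $H$. Otherwise take the trivial decomposition. If no cell is heavy, we finish with $R=R_0$.

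*Step 3: a heavy cell.* Let $D$ be a heavy cell. It meets $K_{L-1}$, and $\mu(\partial D)\le90$ by (3). We first show that $D\cap N[Q_1]=\emptyset$.

Suppose not. Then $Z$ lies in one component of $\Gamma-R_0$. Take a shortest path $P$ within $Q_2\cup K_{L-1}\cup D$ from $q_{p+2}$ to $N[Q_1]$. Its last vertex $u$ lies in $D\setminus Q_1$. Delete all but one of the edges between $u$ and $Q_1$. The component stays connected, and its decomposition stays valid because $u\notin\Pi$. But now $P\cup Q_1$ induces a tree containing $Z$, contrary to Proposition 2.

Now set

$$R=\partial D\ \cup\ N^+[\{q_{p+1},\dots,q_L\}]\ \cup\bigcup_{\rho_m\in\partial D}N^+[\rho_m].$$

At most $90$ vertices $\rho_m$ lie in $\partial D$, so $\mu(R)\le90+30+450=570$.

Suppose that $\Gamma-R$ has a heavy component $D'$. Then $D'\subseteq D$. By the choice of $L$, it contains a vertex $v\in N^+[Q_1]$, and we have shown that $v\notin N[Q_1]$. So $v$ belongs to a market $m$ of demand two that occurs on $Q_1$. The vertex $\rho_m$ is adjacent to $v$ and lies in $N[Q_1]$, so $\rho_m\in\partial D$. This gives $v\in R$, a contradiction. Hence the trivial decomposition of $\Gamma-R$ has the required property. ∎

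The *particles* of a decomposition are the sets $\eta(\alpha)$, the sets $\eta(\alpha\beta\gamma)$, and one set $\Lambda(\alpha\beta,\sigma)$ for each edge $\alpha\beta$ and each $\sigma\subseteq\{\alpha,\beta\}$. To form $\Lambda(\alpha\beta,\sigma)$, start with $\eta(\alpha\beta)$. For each end $\xi$ of the edge, add $\eta(\xi)$ if $\xi\in\sigma$, and remove $\eta(\alpha\beta,\xi)$ otherwise. If $\sigma=\{\alpha,\beta\}$, also add all sets $\eta(\alpha\beta\gamma)$.

We need the matching step of [4] in the following form.

**Claim 10.** *Suppose that a stable set $F_\Lambda\subseteq\Lambda$ is given for each particle $\Lambda$. In polynomial time we can find a stable set $F\subseteq\bigcup_\Lambda F_\Lambda$ with the following property. If a stable set $J$ of the decomposed graph satisfies $\omega(J\cap\Lambda)\le\omega(F_\Lambda)$ for all $\Lambda$, then $\omega(J)\le\omega(F)$.*

*Proof.* A *pattern* is a choice of pairwise disjoint sets $\sigma(\alpha\beta)\subseteq\{\alpha,\beta\}$, one for each edge of $H$. Its particles are the sets $\Lambda(\alpha\beta,\sigma(\alpha\beta))$, together with the vertex and triangle parts not absorbed into them. By Definition 3, these particles are disjoint and have no edges between them. Every stable set $J$ is covered by the particles of the pattern $\sigma(\alpha\beta)=\{\xi:J\cap\eta(\alpha\beta,\xi)\ne\emptyset\}$. So we may take $F$ to be the union of the $F_\Lambda$ over a pattern that maximizes $\sum\omega(F_\Lambda)$.

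Each vertex or triangle part is absorbed at most once. The sum is therefore a constant plus, for each edge, a term that depends only on $\sigma(\alpha\beta)$ and vanishes when $\sigma(\alpha\beta)=\emptyset$. Extend each edge $\alpha\beta$ of $H$ to a triangle with a new vertex. Let the three sides of this triangle represent the three nonempty values of $\sigma(\alpha\beta)$. A best pattern is then a maximum weight matching. ∎

Put $\kappa=6002$. A *piece* is a nonempty connected set $C\subseteq V(\Gamma)$ with $\mu(\partial C)\le\kappa$. A *table* for $C$ is a family of stable subsets of $C$ that contains $\emptyset$ and has the following property: for every full stable set $J$, some member has weight at least $\omega(J\cap C)$ and no neighbour in $J\setminus C$.

---

**Algorithm 1.** Construction of a table.

**Input:** A piece $C$. **Output:** A table for $C$.

1. Find a largest set $I\subseteq\partial C$ contained in a full stable set. Apply Claim 9 to $I$. Choose any $v\in C$ and put $R'=R\cup\{v\}$.
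2. Call the components of $C\setminus(R'\cup\Pi)$ *children*, and compute a table for each child recursively.
3. For each stable set $U\subseteq\partial C\cup R'$ with $|U|\le\kappa+571$, do the following.

   (a) For each particle $\Lambda$, enumerate the stable sets $U'\subseteq(\Lambda\cap C\cap\Pi)\setminus R'$ that have at most $20$ vertices and no neighbour in $U$. Extend each $U'$ by adding, for every child contained in $\Lambda$, a heaviest member of its table with no neighbour in $U\cup U'$. Let $F_\Lambda$ be a heaviest set so obtained.

   (b) Obtain $F$ from Claim 10, and record $F\cup(U\cap C)$ as a *candidate*.
4. For each subset of $\partial C$ with at most $\kappa$ vertices, keep one heaviest candidate with no neighbour in that subset, if there is one. Return the kept candidates and $\emptyset$.

---

**Claim 11.** *Every child is a piece, and Algorithm 1 runs in polynomial time.*

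*Proof.* A child $C'$ lies in a cell $D$, and $\partial C'\subseteq(\partial C\cap D)\cup\partial D\cup\{v\}$. By (3), $\mu(\partial D)\le600$. Claim 7, applied with $W=\partial C$, gives

$$\mu(\partial C')\le|I\cap D|+5\mu(\partial D)+1\le\kappa/2+3001=\kappa.$$

A stable set extends to a full one exactly when we can add one vertex for each market with just one covered slot and keep the set stable. For sets of size at most $\kappa$ this can be tested by enumeration, so Step 1 takes polynomial time.

All other enumerated sets have bounded size, and Step 4 keeps each table of size $|V(\Gamma)|^{O(\kappa)}$. Finally, the children are disjoint and omit $v$, so there are at most $|C|$ calls in total. ∎

**Claim 12.** *Algorithm 1 returns a table for $C$.*

*Proof.* We use induction on $|C|$. There are no edges between distinct children. Hence each $F_\Lambda$ is a stable subset of $(\Lambda\cap C)\setminus R'$ with no neighbour in $U$, and every candidate is a stable subset of $C$.

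Let $J$ be a full stable set, and put $J^-=(J\cap C)\setminus R'$. Step 3 considers $U=J\cap(\partial C\cup R')$. For each particle $\Lambda$, the set $\Lambda\cap\Pi$ is covered by two sets $\pi(\alpha)$. So, by (2), Step 3(a) considers $U'=J^-\cap\Lambda\cap\Pi$.

Each child $C'$ is contained in $\Lambda$ or disjoint from it, and $U\cup U'\subseteq J\setminus C'$. The tables of the children therefore give $\omega(F_\Lambda)\ge\omega(J^-\cap\Lambda)$. By Claim 10, $\omega(F)\ge\omega(J^-)$.

The resulting candidate has weight at least $\omega(J\cap C)$ and no neighbour in $J\cap\partial C$. Since $|J\cap\partial C|\le\kappa$, Step 4 keeps a candidate with the same two properties. ∎

Every component of $\Gamma$ is a piece. Run Algorithm 1 on each component and take the union of one heaviest member from each table. This stable set is at least as heavy as every full stable set. It is therefore full and represents an optimal plan, which proves Theorem 2.

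## Appendix A

The *split* of an instance with arbitrary supplies replaces each supplier $i$ by $\min\{s_i,\sum_j d_j\}$ copies of unit supply.

**Proposition 3.** *If the split of an instance is claw-free, then the instance is cardinality-integral. Moreover, TPMC and CCTPMC can be solved on it in time polynomial in the input size and $\sum_j d_j$.*

*Proof.* Adding up the shipments from the copies of each supplier is a linear map from the feasible set of the split onto $X$. It preserves costs and fixes $z$. It therefore commutes with taking convex hulls and with imposing $\sum_j z_j\le k$. Now apply Theorem 1 and Corollary 1 to the split. ∎

The split of a simple instance is claw-free, and $\sum_j d_j\le2|V_2|$. Proposition 3 thus contains Theorem 1 of [9] and its corollary.
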